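\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\an}[1]{\|#1\|_{\mathrm a}}

\title{Robust time-varying formation design for second-order multi-agent
systems with bounded disturbances:\\ A short proof by a velocity shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the formation design theorem of Wang, Xi, He and
Liu. The theorem concerns identical second-order agents with bounded
disturbances, on a fixed digraph with a spanning tree. The estimation error of
their extended state observer, tuned to bandwidth $\sigma$, is the derivative
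of a signal of ultimate size $O(1/\sigma)$. Subtracting this signal from the
velocities shows that the ultimate formation error is
$O(1/\sigma+\varepsilon_f)$, where $\varepsilon_f$ is the tolerance in the
formation feasibility condition. No derivative of the disturbances is used,
and all initial states are allowed. Read literally, the original statement
fails in two respects: the formation center can be unbounded, and a fixed
$\varepsilon_f>0$ need not permit arbitrary accuracy. Counterexamples are
given, and each of the two conclusions is proved under a condition that is
also necessary.
\end{abstract}

\section{Introduction}\label{s1}

Formation control asks a group of agents to take up a prescribed shape by
exchanging information with their neighbors. Consensus protocols were applied
to this problem by Fax and Murray \cite{FM} and by Ren \cite{Ren}. Dong
{\it et al}.\ \cite{Dong} treated time-varying shapes for second-order agents
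under a feasibility condition. Wang, Xi, He and Liu \cite{W} added unknown
bounded disturbances and compensated them with an extended state observer
(ESO). Their main result \cite[Theorem 2]{W} says that, on a digraph with a
spanning tree, a Riccati gain and a sufficiently fast ESO achieve a feasible
formation to a prescribed accuracy. Related designs were later given for
formation tracking \cite{Yao} and for open multi-agent systems \cite{Open}.

The difficulty is that the disturbance is only bounded. The usual analysis of
an ESO bounds the estimation error through the derivative of the disturbance
(see \cite{GZ} and \cite[Lemma 1]{Hu}). If the disturbance keeps jumping by a
fixed amount, no bandwidth makes that error uniformly small. The proof in
\cite{W} instead uses Laplace transforms, $L_1$ norms of transfer matrices and
a small-gain argument among the disturbance, the input and the formation
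error, in the manner of the signal compensation method \cite{Zhong,Liu}. It
needs the $L_1$ gain $\rho_\omega$ from the disturbance to the formation error
to be small at large bandwidth. This is a familiar principle in that method
and in $L_1$ adaptive control \cite{CH}, but $\rho_\omega$ is not estimated in
\cite{W}.

This paper replaces that argument by one identity. In suitable coordinates,
the ESO that produces the estimate $z$ of a disturbance $\omega$ reads
\[
\dot y=\sigma(\omega-y),\qquad \dot z=\sigma(y-z),
\qquad\text{so that}\qquad
\omega-z=\frac{d}{dt}\,\frac{y+z}{\sigma}.
\]
Both $y$ and $z$ are ultimately no larger than $\omega$. A shift of the
velocity by the small signal $(y+z)/\sigma$ therefore removes the estimation
error from the dynamics.

Compared with the proof in \cite{W}, the only earlier proof of the theorem
known to the author, this one has three features. Firstly, it needs no Laplace
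transform, no small-gain argument and no norm of a bandwidth-dependent
transfer matrix. Its only analytic tool is the variation-of-constants formula.
Secondly, it proves the smallness left unproved in \cite{W}, with the sharp
order $1/\sigma$ and for arbitrary initial observer errors. Thirdly, it shows
exactly how far the statement in \cite{W} is true. Boundedness of all states
and arbitrary accuracy do not follow from the hypotheses as printed
(Examples~\ref{e1} and~\ref{e2}). Theorem~\ref{t2}(iii) and
Corollary~\ref{c2} establish each of them in every case in which it holds.

Several ingredients are known. The Riccati inequality for the network is the
one used in \cite{W}, and it appears earlier in \cite{Tuna,ZLD}. The observer
tuning is that of Gao \cite{Gao}, and the two filters above are the
time-domain form of \cite[(28)]{W}. Subtracting a primitive of a perturbation
from the state is a classical device of averaging \cite[Chapter 10]{Khalil};
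see also \cite{SY} for perturbations that are small only after integration.
The contribution is to observe that the ESO carries such a primitive in its
own state, and that this suffices for the theorem.

Section~\ref{s2} states the problem and proves two standard lemmas.
Section~\ref{s3} rederives the formation center function. Section~\ref{s4}
proves the design theorem. Section~\ref{s5} gives the examples, and
Section~\ref{s6} concludes.

Notations: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and
$\an{y}=\limsup_{t\to\infty}\|y(t)\|$. The symbols $\one_N$, $\otimes$ and
$M^*$ denote the all-ones vector, the Kronecker product and the conjugate
transpose. Signals of the agents are stacked by dropping the index, as in
$x=[x_1^T,\dots,x_N^T]^T$. Differential equations hold almost everywhere.

\section{Problem description}\label{s2}

The model is that of \cite{W}. There are $N\ge2$ agents
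\begin{equation}\label{agent}
\dot p_i=v_i,\qquad \dot v_i=\alpha_pp_i+\alpha_vv_i+u_i+\omega_i,
\end{equation}
where $p_i,v_i,u_i,\omega_i\in\R^n$ and $\alpha_p,\alpha_v\in\R$. The
disturbances are measurable, with $\|\omega_i(t)\|\le\omega_M$. Put
\[
x_i=\begin{bmatrix}p_i\\ v_i\end{bmatrix},\quad
\theta_1=\begin{bmatrix}I_n\\0\end{bmatrix},\quad
\theta_2=\begin{bmatrix}0\\I_n\end{bmatrix},\quad
\alpha=[\alpha_pI_n,\ \alpha_vI_n],\quad
A=\theta_1\theta_2^T+\theta_2\alpha .
\]
The interaction digraph $G$ has weights $w_{ij}\ge0$, where $w_{ij}>0$ means
that there is an edge from $j$ to $i$. Its Laplacian $L=[l_{ij}]$ is given by
$(Ly)_i=\sum_jw_{ij}(y_i-y_j)$. Throughout, $G$ has a spanning tree: some
node, called a root, has a directed path to every other node.

The matrix $E=[-\one_{N-1},\ I_{N-1}]$ takes differences with the first agent.
It is onto, its kernel is spanned by $\one_N$, and $L\one_N=0$. Hence there is
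a unique matrix $\hat L$ with $EL=\hat LE$, and the eigenvalues of $L$ are
$\lambda_1=0$ together with the eigenvalues $\lambda_2,\dots,\lambda_N$ of
$\hat L$. The latter are ordered by increasing real part. The next two lemmas
are standard (for the first, see \cite{RB}) and are proved for completeness.

\begin{lem}\label{l1}
$\re\lambda_k>0$ for $k=2,\dots,N$.
\end{lem}

\begin{proof}
By Gershgorin's theorem, each eigenvalue of $L$ lies in a disc
$|s-l_{ii}|\le l_{ii}$, so it is zero or has positive real part. If $\hat L$
were singular, some nonconstant real $y$ would satisfy $Ly=a\one_N$.
Evaluating at a largest and at a smallest entry of $y$ gives $a=0$. Then
$y_j=y_i$ whenever $y_i$ is extremal and $w_{ij}>0$. Following paths
backwards, both extremes are attained at the root, a contradiction.
\end{proof}

\begin{lem}\label{l2}
Let $\dot y=Hy+b$, with $H$ Hurwitz and $b$ bounded. Then $y$ is bounded and
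$\an y\le\gamma_H\an b$, where $\gamma_H=\int_0^\infty\|e^{Ht}\|\,dt$. In
particular, $\dot y=\sigma(b-y)$ with $\sigma>0$ gives $\an y\le\an b$.
\end{lem}

\begin{proof}
Variation of constants gives
$\|y(t)\|\le\|e^{H(t-T)}y(T)\|+\gamma_H\sup_{\tau\ge T}\|b(\tau)\|$ for
$t\ge T\ge0$. Let $t\to\infty$ and then $T\to\infty$.
\end{proof}

The formation is specified by continuous, piecewise continuously
differentiable functions $f_i=[f_{ip}^T,f_{iv}^T]^T$. Write $\xi_i=x_i-f_i$
and $d_i=f_{iv}-\dot f_{ip}$. The protocol and the ESO of \cite{W} are
\begin{gather}
u_i=K_u\sum_jw_{ij}(\xi_j-\xi_i)-\alpha f_i+\dot f_{iv}-z_i,\label{prot}\\
\dot g_i=z_i+u_i+\alpha x_i+\beta_{ig}(v_i-g_i),\qquad
\dot z_i=\beta_{iz}(v_i-g_i).\label{eso}
\end{gather}
With $e_i=v_i-g_i$, substitution gives the closed-loop system
\begin{gather}
\dot\xi_i=A\xi_i-\theta_2K_u\sum_jl_{ij}\xi_j
 +\theta_2(\omega_i-z_i)+\theta_1d_i,\label{loop}\\
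\dot e_i=\omega_i-z_i-\beta_{ig}e_i,\qquad \dot z_i=\beta_{iz}e_i.\label{err}
\end{gather}

\begin{df}\label{d1}
The agents \emph{reach the formation with error bound $\varepsilon$} if there
are a function $c$, called a formation center function, and a finite time
$t_\varepsilon$ such that $\|\xi_i(t)-c(t)\|\le\varepsilon$ for all $i$ and
all $t\ge t_\varepsilon$.
\end{df}

Definition 1 of \cite{W} asks for this property, for any given
$\varepsilon>0$, together with boundedness of the closed-loop states. Both
requirements are treated in Section~\ref{s4}.

\section{Formation center functions}\label{s3}

This section recovers \cite[Theorem 1]{W}. It identifies the center, and the
main estimate does not depend on it. For small $h>0$ the matrix $I-hL$ is
stochastic, so it has a stationary distribution $\pi$. Thus $\pi_i\ge0$,
$\sum_i\pi_i=1$ and $\pi^TL=0$. Write $\bar x=\sum_i\pi_ix_i$, and likewise
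for the other signals.

\begin{thm}\label{t1}
Under protocol \eqref{prot}, the function $\kappa=\sum_i\pi_i\xi_i$ is
\[
\kappa(t)=e^{At}\bar x(0)+\int_0^te^{A(t-\tau)}\theta_2
\bigl(\bar\omega-\bar z+\dot{\bar f}_v-\alpha\bar f\bigr)(\tau)\,d\tau
-\bar f(t).
\]
If the formation is reached with error bound $\varepsilon$ and center $c$,
then $\|c(t)-\kappa(t)\|\le\varepsilon$ for $t\ge t_\varepsilon$.
\end{thm}

\begin{proof}
Since $\pi^TL=0$, averaging \eqref{agent} and \eqref{prot} gives
$\dot{\bar x}=A\bar x+\theta_2(\bar\omega-\bar z+\dot{\bar f}_v-\alpha\bar f)$.
Solve for $\bar x$ and subtract $\bar f$. Finally,
$\|c-\kappa\|\le\sum_i\pi_i\|c-\xi_i\|$.
\end{proof}

\section{Robust time-varying formation design}\label{s4}

The design algorithm of \cite{W} is as follows. Step 4 is written with the
tuning fixed in the proof given there. Other tunings are covered by
Corollary~\ref{c1}.

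\medskip
\noindent Step 1: Check the feasibility condition: for some finite $t_f$,
\begin{equation}\label{feas}
\text{every entry of $d(t)$ has absolute value at most $\varepsilon_f$
for $t\ge t_f$.}
\end{equation}
Step 2: Take the positive definite solution $P$ of
\begin{equation}\label{are}
PA+A^TP-P\theta_2\theta_2^TP+I=0,
\end{equation}
which exists and is unique because $(A,\theta_2)$ is controllable.

\noindent Step 3: Put $K_u=\theta_2^TP/\re\lambda_2$.

\noindent Step 4: Choose bandwidths $\sigma_i>0$ and put
$\beta_{ig}=2\sigma_i$, $\beta_{iz}=\sigma_i^2$. Write $\sigma=\min_i\sigma_i$.

\begin{thm}\label{t2}
Suppose that $G$ has a spanning tree, $\|\omega_i(t)\|\le\omega_M$, condition
\eqref{feas} holds, and the protocol is designed as above. There is a constant
$C$, depending only on $L,\alpha_p,\alpha_v$ and $n$, such that the following
hold for all initial states of the agents and the observers.
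\begin{enumerate}
\item[(i)] For all $i$ and $j$,
\begin{equation}\label{main}
\an{\xi_i-\xi_j}\le C\Bigl(\frac{\omega_M}{\sigma}+\varepsilon_f\Bigr).
\end{equation}
Hence the formation is reached, with center $\xi_1$ or $\kappa$, with any
error bound $\varepsilon>C\varepsilon_f$ once
$\sigma>C\omega_M/(\varepsilon-C\varepsilon_f)$. If $d(t)\to0$, every
$\varepsilon>0$ is attained once $\sigma>C\omega_M/\varepsilon$.
\item[(ii)] The signals $\xi_i-\xi_j$, $z_i$, $e_i$ and
$u_i+\alpha f_i-\dot f_{iv}$ are bounded.
\item[(iii)] The states $x,g,z$ are all bounded if and only if the target
trajectories $f_i+\kappa$ are bounded. This is the case whenever $f$ is
bounded and $\alpha_p,\alpha_v<0$.
\end{enumerate}
\end{thm}

\begin{proof}
Firstly, consider the observer. Put $y_i=z_i+\sigma_ie_i$ and
$r_i=(y_i+z_i)/\sigma_i$. Then \eqref{err} becomes
\[
\dot y_i=\sigma_i(\omega_i-y_i),\qquad \dot z_i=\sigma_i(y_i-z_i).
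\]
By Lemma~\ref{l2}, $y_i$ and $z_i$ are bounded, and
$\an{z_i}\le\an{y_i}\le\omega_M$. So $e_i$ and $r_i$ are bounded, and adding
the two equations yields
\begin{equation}\label{key}
\omega_i-z_i=\dot r_i,\qquad \an{r_i}\le 2\omega_M/\sigma .
\end{equation}

Secondly, consider the vector $\delta=(E\otimes I_{2n})\xi$ of the differences
$\xi_i-\xi_1$. By \eqref{loop} and \eqref{key},
\begin{equation}\label{delta}
\dot\delta=H\delta+B_2\dot r+B_1d,\qquad
H=I_{N-1}\otimes A-\hat L\otimes\theta_2K_u,\qquad B_m=E\otimes\theta_m .
\end{equation}
Triangularizing $\hat L$ makes $H$ block triangular with diagonal blocks
$M_k=A-\lambda_k\theta_2K_u$, $k\ge2$. By \eqref{are} and Lemma~\ref{l1},
\[
PM_k+M_k^*P=-I-\Bigl(\frac{2\re\lambda_k}{\re\lambda_2}-1\Bigr)
P\theta_2\theta_2^TP\le-I .
\]
Thus $M_k\eta=s\eta$ with $\eta\ne0$ implies $2(\re s)\,\eta^*P\eta<0$, and
$H$ is Hurwitz.

Finally, shift the velocities by $r$. The vector $\psi=\delta-B_2r$ satisfies
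\[
\dot\psi=H\psi+HB_2r+B_1d .
\]
Here $d$ is bounded, being locally bounded and subject to \eqref{feas}. By
Lemma~\ref{l2}, $\delta=\psi+B_2r$ is bounded and
\[
\an\delta\le\bigl(\|B_2\|+\gamma_H\|HB_2\|\bigr)\frac{2\sqrt N\,\omega_M}{\sigma}
+\gamma_H\|B_1\|\sqrt{nN}\,\varepsilon_f .
\]
The matrices $H,B_1,B_2$ do not involve the observer, and
$\|\xi_i-\xi_j\|\le2\|\delta\|$. This proves \eqref{main}.

The rest of (i) follows from $\|\xi_i-\kappa\|\le\max_j\|\xi_i-\xi_j\|$ and
from the fact that $d(t)\to0$ gives \eqref{feas} for every $\varepsilon_f>0$.
Part (ii) follows from \eqref{prot} and the boundedness of $\delta$, $z$ and
$e$. The equivalence in (iii) holds because $x_i-(f_i+\kappa)$, $g_i-v_i$ and
$z_i$ are bounded. If $\alpha_p,\alpha_v<0$, then $A$ is Hurwitz. Since
$\dot\xi_i-A\xi_i$ is bounded by \eqref{loop} and (ii), Lemma~\ref{l2} then
bounds each $\xi_i$, and hence $\kappa$.
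\end{proof}

This completes the proof of the design theorem. The two complements below go
beyond it, and reuse the same shift. The first removes the special tuning in
Step 4.

\begin{cor}\label{c1}
Theorem~\ref{t2} holds for arbitrary $\beta_{ig},\beta_{iz}>0$ if $\sigma$ is
defined as $\min_i\min\{\beta_{ig}/2,\ 2\beta_{iz}/\beta_{ig}\}$.
\end{cor}

\begin{proof}
System \eqref{err} is Hurwitz, so $e_i$ and $z_i$ are bounded, and only
\eqref{key} has to be checked. Put $r_i=e_i+(\beta_{ig}/\beta_{iz})z_i$. Then
$\dot r_i=\omega_i-z_i$. Up to a decaying term, $r_i$ is the convolution of
$\omega_i$ with the kernel
\[
k(t)=e^{-at}\Bigl(\cos\nu t+a\,\frac{\sin\nu t}{\nu}\Bigr),\qquad
a=\beta_{ig}/2,\quad \nu^2=\beta_{iz}-a^2,
\]
whose transform is $(s+\beta_{ig})/(s^2+\beta_{ig}s+\beta_{iz})$. For $\nu=0$
the quotient $\sin(\nu t)/\nu$ means $t$. If $\nu^2\le0$, then $k\ge0$ and
$\int_0^\infty|k|=\beta_{ig}/\beta_{iz}$. Otherwise $|k(t)|\le e^{-at}(1+at)$
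and $\int_0^\infty|k|\le4/\beta_{ig}$. Both bounds are at most $2/\sigma$.
\end{proof}

The second complement determines which formations can be reached to arbitrary
accuracy. Let $\dot q_i=d_i-q_i$, $q_i(0)=0$, and put
$\Delta=\max_{i,j}\an{q_i-q_j}$. This number depends only on $f$.

\begin{cor}\label{c2}
Under the hypotheses of Theorem~\ref{t2}, estimate \eqref{main} holds with
$\Delta$ in place of $\varepsilon_f$, after enlarging $C$. Conversely, if any
control inputs reach the formation with error bound $\varepsilon$, then
$\Delta\le6\varepsilon$. Hence the algorithm attains every error bound
$\varepsilon>0$, for large enough $\sigma$, if and only if $\Delta=0$.
\end{cor}

\begin{proof}
Insert $d=\dot q+q$ in \eqref{delta} and put $\psi=\delta-B_2r-B_1q$. Then
$\dot\psi=H\psi+HB_2r+(H+I)B_1q$ and $\an{B_1q}\le\sqrt N\Delta$, so
Lemma~\ref{l2} gives the estimate.

For the converse, let $a$ and $b$ be the position and velocity parts of
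$\xi_i-\xi_j$, so that $\an a,\an b\le2\varepsilon$. Whatever the inputs,
$\dot a=b+d_i-d_j$. Hence $m=a-(q_i-q_j)$ satisfies $\dot m=a+b-m$.
Lemma~\ref{l2} gives $\an m\le4\varepsilon$, and so
$\an{q_i-q_j}\le6\varepsilon$.
\end{proof}

\section{Analytical examples}\label{s5}

Three examples show that the qualifications in Section~\ref{s4} cannot be
dropped. Take $n=1$, $N=2$, $w_{21}=1$ and $w_{12}=0$, with the constants
$\alpha_p=-0.01$ and $\alpha_v=0$ of the simulation in \cite{W}. By
\eqref{err}, the transfer function from $\omega_i$ to $\omega_i-z_i$ is
\[
S_i(s)=\frac{s(s+\beta_{ig})}{s^2+\beta_{ig}s+\beta_{iz}} .
\]

\begin{ex}[The center can be unbounded]\label{e1}
Let $f=0$ and $\omega_1=\omega_2=\sin(0.1t)$. Then \eqref{feas} holds with
$\varepsilon_f=0$, and $\ddot p_1+0.01p_1=\omega_1-z_1$. Since
$S_1(0.1\mathrm i)\ne0$, the right side is a nonzero sinusoid at the resonant
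frequency plus an exponentially decaying term. So $p_1$ is unbounded for every
gain $K_u$, all positive observer constants and all initial states. The
assertion in \cite{W} that all closed-loop states are bounded therefore needs
the condition in Theorem~\ref{t2}(iii).
\end{ex}

\begin{ex}[A fixed tolerance limits the accuracy]\label{e2}
Let $f_1=[0,\varepsilon_f]^T$ with $\varepsilon_f>0$, and let $f_2=0$. Then
\eqref{feas} holds and $\Delta=\varepsilon_f$. By Corollary~\ref{c2}, no
controller attains an error bound below $\varepsilon_f/6$. A term proportional
to $\varepsilon_f$ also remains in the last estimate \cite[(39)]{W} of the
original proof.
\end{ex}

\begin{ex}[The role of the bandwidth]\label{e3}
Let $f=0$, $\omega_1=0$ and $\omega_2=\sin t$, with $K_u$ as in Step 3. Then
$\delta$ approaches the imaginary part of
$S_2(\mathrm i)e^{\mathrm it}(\mathrm iI-H)^{-1}\theta_2$. Hence
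$\an\delta=C_0|S_2(\mathrm i)|$, where $C_0>0$ does not depend on the
observer. With the tuning of Step 4,
\[
|S_2(\mathrm i)|=\frac{\sqrt{1+4\sigma_2^2}}{1+\sigma_2^2}\sim\frac{2}{\sigma_2}
\qquad(\sigma_2\to\infty),
\]
so the order $1/\sigma$ in \eqref{main} is sharp. If instead
$\beta_{2g}=\beta_{2z}\to\infty$, then $|S_2(\mathrm i)|\to1/\sqrt2$. It is
thus not enough that both observer constants be large. Their ratio matters, as
in Corollary~\ref{c1}.
\end{ex}

\section{Conclusions}\label{s6}

For second-order agents with bounded disturbances on a fixed digraph with a
spanning tree, the design theorem of \cite{W} was reduced to the identity
$\omega_i-z_i=\dot r_i$, with $r_i$ ultimately of order $1/\sigma$. A shift of
the velocities by $r_i$ leaves a fixed stable system with a small input, which
gives the ultimate error bound $C(\omega_M/\sigma+\varepsilon_f)$. The
relative formation errors and the observer errors are always bounded under the
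hypotheses of the theorem. The absolute states are bounded exactly when the
target trajectories are, and arbitrary accuracy is attainable exactly when
$\Delta=0$.

\end{document}
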